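\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\PP}{\mathcal P}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathsf E}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Nesterov inertia for stochastic\\ forward-backward and primal-dual algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
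\maketitle

\begin{abstract}
We study forward-backward splitting for an average of $N$ convex $L$-smooth losses, with Nesterov's inertial parameters $(n-1)/(n+2)$, a constant step-size $\gamma<1/L$, and the biased stochastic average gradient (SAG) estimator. After a start-up phase, each iteration evaluates a single gradient. This combination is unstable as it stands, and we show that one correction term repairs it. For every maximally monotone backward operator, and hence for the standard primal-dual schemes, the iterates converge weakly and the residual is $o(1/n)$, almost surely. The expected gap of the last iterate is $O(1/n)$, with a constant independent of $N$. For composite minimization, a correction coefficient tending to $1-\vartheta/N$ gives the optimal rate $O(NL/n^2)$ together with almost sure convergence of the iterates, provided that $\gamma L+\vartheta<1$. This condition is sharp as $N\to\infty$.
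\end{abstract}

\section{Introduction}
Many estimators in machine learning minimize an average of $N$ smooth losses plus several nonsmooth penalties, each composed with a linear operator \cite{BJMO}. When $N$ is large and the penalties are structured, an iteration can afford to read only a few data points, and it has to treat the penalties one at a time.

Primal-dual splitting takes care of the penalties. Its main variants are forward-backward iterations for a monotone inclusion in a product space, with a fixed preconditioner and a step-size that does not vanish \cite{Con,Vu}. Rosasco, Villa and V\~u \cite{RVV} used this fact to prove almost sure convergence of stochastic inertial primal-dual algorithms. Their theorem asks for unbiased gradient estimates with summable variances, summable inertial parameters, and an a priori bound on the increments of the iterates. It gives no rate. They point out that Nesterov's parameters $\alpha_n=(n-1)/(n+2)$, which are the main reason for using inertia, are excluded. They also suggest that estimators built from stored gradients, such as SAG \cite{SLB}, could be used with a constant step-size.

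In this paper we show that Nesterov's parameters and SAG can be used together, and that both convergence of the iterates and acceleration follow. The difficulty is that the stored gradients are about $N$ iterations old, and inertia amplifies this delay. With the usual inertial step the method is exponentially unstable in mean square, however small the step-size. We therefore extrapolate the iterates $(w_n)$ by
\[
z_n=w_n+\frac{n-1}{n+2}\,(w_n-w_{n-1})+\kappa_n(z_{n-1}-w_n),
\]
and we determine how to choose $\kappa_n$. Let $L$ be the smoothness constant of the losses and $\gamma$ the step-size. There are three results.
\begin{enumerate}
\item For monotone inclusions, $\kappa_n=(1+\alpha_n)/2$ works for every $\gamma<1/L$. The iterates converge weakly and the residual is $o(1/n)$, almost surely. The expected gap of the last iterate is $O(1/n)$, uniformly in $N$.
\item For minimization, one can let $\kappa_n\to1-\vartheta/N$, where $\vartheta>0$ and $\gamma L+\vartheta<1$. The iterates still converge almost surely, and the objective error is $O(NL/n^2)$, which is the optimal rate for finite sums.
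\item If $\gamma L+\vartheta>1$ and $N$ is large, the expected objective is unbounded on a one-dimensional least squares problem.
\end{enumerate}
No assumption is made on the variance or on the boundedness of the iterates. To the best of our knowledge, this is the first direct acceleration of SAG to the optimal rate. We also know of no earlier finite-sum method with this rate whose iterates were proved to converge without a growth condition.

Section~\ref{sec:setting} introduces the problem, and Section~\ref{sec:fb} contains the algorithm and the theorem for monotone inclusions. Section~\ref{sec:min} treats acceleration for minimization and two classes of primal-dual methods. The example showing sharpness is in Section~\ref{sec:sharp}. Related work is discussed after each statement, and all proofs are in the Appendix.

\section{Setting}\label{sec:setting}
All Hilbert spaces are real and separable. Let $\ell_1,\dots,\ell_N\colon\HH\to\RR$ be convex functions with $1/\beta$-Lipschitz gradients, and set $F=N^{-1}\sum_i\ell_i$. Let $f$ on $\HH$ and $g_j$ on $\GG_j$, $1\le j\le q$, be proper, convex and lower semicontinuous, and let $D_j\colon\HH\to\GG_j$ be bounded and linear. The regularized empirical risk problem is
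\begin{equation}\label{e:prob}
\underset{w\in\HH}{\text{minimize}}\quad F(w)+f(w)+\sum_{j=1}^q g_j(D_jw).
\end{equation}
Unlike \cite{RVV}, we do not treat expectations over an infinite population.

\subsection{Structured sparsity}
The fused lasso, the overlapping group lasso and OSCAR are of the form \eqref{e:prob}, with each $g_j$ a norm and each $D_j$ a finite difference or a selection of coordinates \cite[Section 2.1]{RVV}. For linear prediction, $\nabla\ell_i(w)$ is a multiple of the $i$-th input. Storing one gradient per data point then amounts to storing $N$ numbers.

\subsection{From Problem \eqref{e:prob} to monotone inclusions}
Write $\GG=\GG_1\times\dots\times\GG_q$, $Dw=(D_jw)_j$ and $g(v)=\sum_jg_j(v_j)$. The saddle points of
\[
\mathcal L(w,v)=F(w)+f(w)+\scal{Dw}{v}-g^*(v)
\]
are the solutions of
\begin{equation}\label{e:kkt}
0\in A(w,v)+(\nabla F(w),0),\qquad A(w,v)=\big(\partial f(w)+D^*v\big)\times\big(\partial g^*(v)-Dw\big).
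\end{equation}
This operator $A$ is maximally monotone \cite{BC}, but in general it is not a subdifferential. We thus consider the following problem.

\begin{problem}\label{problem}
Let $A\colon\KK\to2^{\KK}$ be maximally monotone on a Hilbert space $\KK$. Let $\ell_1,\dots,\ell_N\colon\KK\to\RR$ be convex with Lipschitz gradients, and let $F=N^{-1}\sum_i\ell_i$. Find a point of the set $\PP=\{w:0\in Aw+\nabla F(w)\}$, which is assumed nonempty.
\end{problem}

We write $J_A=(\Id+A)^{-1}$. For a bounded, self-adjoint and strongly positive operator $U$, we write $\|x\|_U^2=\scal{x}{Ux}$ and $\prox_f^{U^{-1}}=J_{U\partial f}$.

\section{Stochastic forward-backward splitting with Nesterov inertia for monotone inclusions}\label{sec:fb}

\begin{algorithm}\label{algo}
In Problem~\ref{problem}, let $U\colon\KK\to\KK$ be bounded, self-adjoint and strongly positive, and let $L>0$ satisfy
\begin{equation}\label{e:L}
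\|\nabla\ell_i(x)-\nabla\ell_i(y)\|_U\le L\|x-y\|_{U^{-1}}\qquad\text{for all }i,x,y.
\end{equation}
Let $\gamma>0$, let $m\ge1$ be an integer, let $\alpha_n=(n-1)/(n+2)$, and let $(\kappa_n)_{n\ge1}$ be a real sequence. Set $I_0=\{1,\dots,N\}$. For $n\ge1$, draw $I_n$ independently and uniformly among the subsets of $I_0$ of cardinality $\min\{N,\lceil mN/n\rceil\}$. Fix $z_0=w_0\in\KK$ and iterate
\begin{equation}\label{e:algo}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
y_{i,n}=\nabla\ell_i(z_n)\ \text{ if }i\in I_n,\qquad y_{i,n}=y_{i,n-1}\ \text{ otherwise}\\[1mm]
r_n=N^{-1}\sum_{i=1}^Ny_{i,n}\\[1mm]
w_{n+1}=J_{\gamma UA}(z_n-\gamma Ur_n)\\[1mm]
z_{n+1}=w_{n+1}+\alpha_{n+1}(w_{n+1}-w_n)+\kappa_{n+1}(z_n-w_{n+1}).
\end{array}\right.
\end{equation}
\end{algorithm}

The vector $r_n$ is the SAG estimator. Its bias is not corrected, and the choice $\kappa_n=0$ gives the inertial step of \cite{RVV}. The batches decrease, and they are singletons for $n\ge mN$. The first $n$ iterations use at most
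\begin{equation}\label{e:cost}
n+N+mN(1+\log N)
\end{equation}
evaluations of the gradients $\nabla\ell_i$.

We use two measures of accuracy. Let $R=\min_{\overline w\in\PP}\|w_0-\overline w\|_{U^{-1}}$. For $n\ge1$, the algorithm produces the vector $a_n=\gamma^{-1}U^{-1}(z_{n-1}-w_n)-r_{n-1}\in Aw_n$. For $\varrho\ge R$, set
\begin{align*}
\res(w)&=\inf\{\|a+\nabla F(w)\|_U:a\in Aw\},\\
\gap_n(\varrho)&=\sup\{F(w_n)-F(w)+\scal{a_n}{w_n-w}:\|w-w_0\|_{U^{-1}}\le\varrho\}.
\end{align*}
The gap is nonnegative. It bounds the objective error when $A$ is a subdifferential, and the restricted primal-dual gap in the case \eqref{e:kkt}.

\begin{theorem}\label{t:mon}
In Algorithm~\ref{algo}, suppose that $\delta=1-\gamma L>0$, that $m\ge6/\delta$, and that
\begin{equation}\label{e:kmon}
(\forall n\ge1)\quad\kappa_n=\frac{2n+1}{2n+4}.
\end{equation}
Then the following hold for every $\varrho\ge R$.
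\begin{enumerate}
\item $(w_n)$ converges weakly almost surely to a $\PP$-valued random variable.
\item $\res(w_n)=o(1/n)$ and $\gap_n(\varrho)=o(1/n)$ almost surely.
\item For every $n\ge1$,
\begin{gather*}
\E[\gap_n(\varrho)]\le\frac{370R\varrho}{\delta\gamma n},\qquad
\E[\res(w_n)^2]^{1/2}\le\frac{18R\sqrt{\min\{n,N\}}}{\gamma n},\\
\frac1n\sum_{k=n+1}^{2n}\E[\res(w_k)^2]\le\frac{R^2}{\gamma^2n^2}\Big(384+\frac{48N^2}{\delta n}\Big).
\end{gather*}
\end{enumerate}
\end{theorem}

Correction terms of this form go back to Kim's accelerated proximal point method \cite{Kim}. For $N=1$, the choice \eqref{e:kmon} gives the fast Krasnosel'ski\u\i--Mann iteration of Bo\c t and Nguyen \cite{BN}, applied to the forward-backward operator. The theorem says that their conclusions survive when the gradient is replaced by a table refreshed one entry at a time, with a step-size independent of $N$. The order $1/n$ of the uniform residual bound cannot be improved by any deterministic method using a fixed resolvent, even when $F=0$ \cite{PR}.

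For $A=0$ and without inertia, SAG was analyzed with step-size $1/(16L)$ in \cite{SLB} and with step-sizes below $1/(2L)$ in \cite{MG}; see also \cite{ZHM}. The proximal analysis in \cite{DLS} uses step-sizes of order at most $1/(NL)$. Our proof needs the forward operators to be gradients. For general cocoercive components, the experiments in \cite{MG} indicate that SAG requires a step-size of order $1/(NL)$.

For finite sums of more general monotone operators, a residual $\varepsilon$ is reached in \cite{CAD} with $\widetilde O(N+\sqrt NLR/\varepsilon)$ evaluations, and the logarithmic overhead is removed in \cite{Zhou}. Tran-Dinh \cite{TD} obtains almost sure convergence and $o(1/n)$ residuals with other estimators and mini-batches, and there too $1/\varepsilon$ is multiplied by a power of $N$. In our setting, with $\gamma=1/(2L)$ and $m=12$, the last bound of the theorem gives
\[
O\big(N(1+\log N)+(NLR/\varepsilon)^{2/3}+LR/\varepsilon\big)
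\]
evaluations for a randomly selected iterate. The leading term as $\varepsilon\to0$ does not contain $N$.

The proof does not treat the bias as an error. It compares consecutive forward steps, and shows that they behave like the values of a nonexpansive map, up to a telescoping term that measures how stale the table is (Lemma~\ref{l:key}). This holds for any extrapolation rule, which is what makes room for inertia.

\section{Special cases: minimization algorithms}\label{sec:min}

\subsection{Accelerated stochastic forward-backward splitting}
When $A$ is a subdifferential, the correction can be weakened after the start-up phase, and the method is then fully accelerated.

\begin{theorem}\label{t:acc}
In Algorithm~\ref{algo}, let $A=\partial f$, with $f$ proper, convex and lower semicontinuous on $\KK$, and set $\Phi=F+f$. Let $\vartheta>0$ satisfy
\begin{equation}\label{e:cond}
\gamma L+\vartheta<1,
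\end{equation}
let $m\ge24/(1-\gamma L-\vartheta)$, and let
\[
\kappa_n=\frac{2n+1}{2n+4}\quad\text{if }n\le mN,\qquad
\kappa_n=\frac{(1-\vartheta/N)n+1}{n+2}\quad\text{if }n>mN.
\]
Then the following hold.
\begin{enumerate}
\item There is a constant $C$, depending only on $(\gamma L,\vartheta,m)$, such that
\[
(\forall n\ge1)\quad\E[\Phi(w_n)]-\min\Phi\le\frac{CR^2}{\gamma}\min\Big\{\frac1n,\frac N{n^2}\Big\}.
\]
\item $\Phi(w_n)-\min\Phi=O(1/n^2)$ and $\sum_{n\ge1}n^2\res(w_n)^2<+\infty$ almost surely.
\item $(w_n)$ converges weakly almost surely to a random minimizer of $\Phi$.
\end{enumerate}
\end{theorem}

One may take $\gamma=1/(3L)$, $\vartheta=1/3$ and $m=72$. By \eqref{e:cost}, an expected error $\varepsilon$ then costs
\[
O\big(N(1+\log N)+\sqrt{NLR^2/\varepsilon}\big)
\]
gradients, and the algorithm needs to know neither $\varepsilon$ nor $R$. This matches the lower bound $\Omega(N+\sqrt{NLR^2/\varepsilon})$ for randomized methods \cite{WS} as soon as $\varepsilon\le LR^2/(N(1+\log N)^2)$.

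The term $\sqrt{NLR^2/\varepsilon}$ is also attained in \cite{AZ,LLZ,SJM}, and \cite{SJM} has the smaller start-up cost $N\log\log N$. These methods use unbiased estimators and recompute full gradients throughout the run. The table-based methods of \cite{LZ,SSNM} store an auxiliary point for each component. The framework of \cite{DES} allows some biased estimators, with a worse dependence on $N$. Without strong convexity, the guarantees in these works concern function values.

Convergence of the iterates with $\alpha_n=(n-1)/(n+2)$ is delicate even for exact gradients, where it was settled only recently \cite{JR,BFN}. Salzo \cite{Sal} extended it to stochastic gradients under a decay assumption on the errors. Here the decay of the errors is a conclusion. The last step in the proof of item~3, which subtracts the energies attached to two minimizers, is borrowed from \cite{JR,BFN}.

\subsection{First class of primal-dual algorithms}
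Let $V$ on $\HH$ and $W_j$ on $\GG_j$ be bounded, self-adjoint and strongly positive. Set $W=\operatorname{diag}(W_1,\dots,W_q)$ and $\nu=\|W^{1/2}DV^{1/2}\|$, and assume that \eqref{e:kkt} has a solution. The first scheme is based on the splitting of \cite{Con,Vu}.

\begin{algorithm}\label{pd1}
Fix $(u_0,d_0)=(w_0,v_0)\in\HH\times\GG$, and let $\kappa_n$ be given by \eqref{e:kmon}. Let $r_n$ be computed as in \eqref{e:algo}, with the new gradients evaluated at $u_n$. For every $n\in\NN$, set
\begin{equation}\label{e:pd1}
\left\lfloor
\begin{array}{l}
w_{n+1}=\prox_f^{V^{-1}}\big(u_n-V(r_n+D^*d_n)\big)\\[1mm]
v_{j,n+1}=\prox_{g_j^*}^{W_j^{-1}}\big(d_{j,n}+W_jD_j(2w_{n+1}-u_n)\big),\quad1\le j\le q,
\end{array}\right.
\end{equation}
and then
\[
\left\lfloor
\begin{array}{l}
u_{n+1}=w_{n+1}+\alpha_{n+1}(w_{n+1}-w_n)+\kappa_{n+1}(u_n-w_{n+1})\\[1mm]
d_{n+1}=v_{n+1}+\alpha_{n+1}(v_{n+1}-v_n)+\kappa_{n+1}(d_n-v_{n+1}).
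\end{array}\right.
\]
\end{algorithm}

\begin{theorem}\label{t:pd1}
In Algorithm~\ref{pd1}, suppose that $\|V\|/\beta+\nu^2<1$. Set
\[
L=\frac{\|V\|}{\beta(1-\nu^2)},\qquad U^{-1}\colon(w,v)\mapsto(V^{-1}w-D^*v,\,W^{-1}v-Dw),
\]
and let $m\ge6/(1-L)$. Let $R$ be the $U^{-1}$-distance from $(w_0,v_0)$ to the solutions of \eqref{e:kkt}. Then the following hold.
\begin{enumerate}
\item $(w_n,v_n)$ converges weakly almost surely to a random solution of \eqref{e:kkt}.
\item The distance from $0$ to $A(w_n,v_n)+(\nabla F(w_n),0)$ is $o(1/n)$ almost surely.
\item Let $\varrho\ge R$, and let $\mathcal B$ be the set of points of $\dom f\times\dom g^*$ within $U^{-1}$-distance $\varrho$ of $(w_0,v_0)$. For every $n\ge1$,
\[
\E\Big[\sup_{(w,v)\in\mathcal B}\big(\mathcal L(w_n,v)-\mathcal L(w,v_n)\big)\Big]\le\frac{370R\varrho}{(1-L)n},
\]
and the supremum is $o(1/n)$ almost surely.
\end{enumerate}
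\end{theorem}

For example, suppose that $D\ne0$ and that the balls of radii $R_1$ and $R_2$ around $w_0$ and $v_0$ contain a primal-dual solution. Take $V=\tau\Id$ and $W=\tau'\Id$, with $\tau'=R_2/(\|D\|R_1)$ and $1/\tau=2/\beta+2\tau'\|D\|^2$. Then $L\le1/2$, and the expected gap over these balls is
\[
O\Big(\frac{R_1^2/\beta+\|D\|R_1R_2}{n}\Big).
\]
This is the order known for the averaged iterates of the deterministic method, which uses $N$ gradients per iteration \cite{CP}. Here it holds for the last iterate, which is the output of the proximity operators, with one gradient per iteration after the start-up. The $O(1/n)$ bounds for the variance-reduced splittings in \cite{PFC,SCMR} concern averages. We do not accelerate the term $R_1^2/\beta$ beyond $1/n$, as is done for exact gradients, with variable steps, in \cite{CLO}.

\subsection{Second class}
When $f=0$, one can use the splitting of \cite{LV}, in which the two step-size conditions decouple.

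\begin{algorithm}\label{pd2}
Let $f=0$. Proceed as in Algorithm~\ref{pd1}, with \eqref{e:pd1} replaced by
\begin{equation}\label{e:pd2}
\left\lfloor
\begin{array}{l}
v_{j,n+1}=\prox_{g_j^*}^{W_j^{-1}}\big(d_{j,n}+W_jD_j(u_n-V(r_n+D^*d_n))\big),\quad1\le j\le q\\[1mm]
w_{n+1}=u_n-V(r_n+D^*v_{n+1}).
\end{array}\right.
\end{equation}
\end{algorithm}

\begin{theorem}\label{t:pd2}
In Algorithm~\ref{pd2}, suppose that $\nu<1$, that $L=\|V\|/\beta<1$, and that $m\ge6/(1-L)$. Then the conclusions of Theorem~\ref{t:pd1} hold with $U^{-1}=\operatorname{diag}(V^{-1},W^{-1}-DVD^*)$.
\end{theorem}

\section{A least squares example}\label{sec:sharp}
Condition \eqref{e:cond} describes a trade-off between the step-size and the amount of inertia left uncorrected. For large $N$, the whole line $\gamma L+\vartheta=1$ is the boundary for convergence in expectation.

\begin{theorem}\label{t:sharp}
For every $\varepsilon>0$ there is $N_0$ such that the following holds for all $N\ge N_0$. Let $\KK=\RR$, $A=0$, $U=1$, $\ell_1(w)=Lw^2/2$, and $\ell_2=\dots=\ell_N=0$. Run Algorithm~\ref{algo} from $w_0=1$, with any $m$, with $0<\gamma L<N$, and with any sequence $\kappa_n\to1-\vartheta/N$, where
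\[
0<\vartheta\le N\quad\text{and}\quad\gamma L+\vartheta\ge1+\varepsilon.
\]
Then $\limsup_n\big(\E[F(w_n)]-\min F\big)^{1/n}>1$.
\end{theorem}

The case $\vartheta=N$ includes $\kappa_n\equiv0$. Thus, if Nesterov's parameters and SAG are inserted in the iteration of \cite{RVV} without a correction, no reduction of the step-size restores convergence in expectation.

\appendix
\section{Proofs}
In the inner product $\scal{\cdot}{U^{-1}\cdot}$, the operator $UA$ is maximally monotone, $U\partial f$ is the subdifferential of $f$, and $U\nabla\ell_i$ is the gradient of $\ell_i$. This gradient is $L$-Lipschitz by \eqref{e:L}. We may therefore assume $U=\Id$ in Theorems~\ref{t:mon} and~\ref{t:acc}.

Let $\E_n$ denote conditional expectation given $I_0,\dots,I_{n-1}$. These sets determine $w_n$ and $z_n$. At any finite time the state of the algorithm takes finitely many values, so integrability is automatic. We write $\|X\|_2=\E[\|X\|^2]^{1/2}$, and we use three standard facts.
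\begin{itemize}
\item[(F1)] (Robbins--Siegmund \cite{RS}.) Let $Z_n,Y_n\ge0$ be integrable, with $Z_n$ adapted, and suppose that $\E_n[Z_{n+1}+Y_n]\le(1+\zeta_n)Z_n$ for $n\ge n_0$, where $\zeta_n\ge0$ is deterministic and summable. Then $Z_n$ converges almost surely, and both $\sup_n\E[Z_n]$ and $\sum_n\E[Y_n]$ are at most $\exp(\sum_n\zeta_n)\E[Z_{n_0}]$.
\item[(F2)] If $y_{n+1}=(1-\lambda_n)y_n+\lambda_n\xi_n$, with $\lambda_n\in[0,1]$, $\sum_n\lambda_n=+\infty$ and $\xi_n\to\xi$, then $y_n\to\xi$.
\item[(F3)] (Opial's lemma \cite{BC}.) If $\|w_n-\overline w\|$ converges for every $\overline w\in\PP$, and all weak sequential cluster points of $(w_n)$ lie in $\PP$, then $(w_n)$ converges weakly to a point of $\PP$.
\end{itemize}

\paragraph{The inertial step.}
Define $\eta_n$ by $\kappa_n=(n+1-2\eta_n)/(n+2)$. Set
\[
x_n=z_n-w_n,\qquad c_n=z_n+\tfrac n2x_n=w_n+\tfrac{n+2}2x_n,
\]
so that $x_0=0$ and $c_0=w_0$. For $n\ge1$, set
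\[
\rho_n=z_{n-1}-w_n,\qquad\Delta_n=w_n-w_{n-1}=x_{n-1}-\rho_n,\qquad b_n=z_n-z_{n-1}=x_n-\rho_n.
\]
The last line of \eqref{e:algo} gives
\begin{equation}\label{e:rec}
(n+2)x_n=(n-1)x_{n-1}+2(1-\eta_n)\rho_n,\qquad c_n=c_{n-1}-\eta_n\rho_n.
\end{equation}

\paragraph{The table.}
As in the analysis of SAGA \cite{SAGA}, we measure the stored gradients through Bregman distances. Let $h_{i,n+1}$ be the affine function tangent to $\ell_i$ at $z_n$ if $i\in I_n$, and let $h_{i,n+1}=h_{i,n}$ otherwise. For $n\ge1$, set
\[
h_n=\frac1N\sum_ih_{i,n},\qquad G_{i,n}=\ell_i-h_{i,n},\qquad G_n=F-h_n.
\]
Then $\nabla h_n=r_{n-1}$ and $\rho_n\in\gamma(Aw_n+r_{n-1})$. Each of the functions $G=G_{i,n}$ and $G=G_n$ is convex, nonnegative and $L$-smooth, so that
\begin{equation}\label{e:self}
\|\nabla G\|^2\le2LG.
\end{equation}
Finally, let $\chi=\gamma L$, $\delta=1-\chi$, $p_n=|I_n|/N$, and
\[
s_n=2\gamma G_n(z_{n-1}),\qquad\hat s_n=2\gamma G_n(z_n),\qquad e_n=\gamma(r_n-r_{n-1}).
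\]
The sequence $(p_n)$ is nonincreasing, and $1/p_n\le\min\{n,N\}$ for $n\ge1$. If $p_n=1$, then $s_{n+1}=0$. Otherwise $p_n\ge m/n$.

\begin{lemma}\label{l:key}
For every $n\ge1$,
\begin{gather}
\E_n[s_{n+1}]=(1-p_n)\hat s_n,\qquad\E_n[\|e_n\|^2]\le\chi p_n^2\hat s_n,\label{e:mom}\\
\E_n\big[\|\Delta_{n+1}\|^2+\|\rho_{n+1}-\rho_n-e_n\|^2\big]+p_n(1-\chi p_n)\hat s_n\le\|b_n\|^2+p_ns_n.\label{e:key}
\end{gather}
\end{lemma}

\begin{proof}
The number $G_{i,n+1}(z_n)$ is $0$ if $i\in I_n$, which has probability $p_n$, and it is $G_{i,n}(z_n)$ otherwise. This proves the identity in \eqref{e:mom}. Since $e_n=\gamma N^{-1}\sum_{i\in I_n}\nabla G_{i,n}(z_n)$, the Cauchy--Schwarz inequality and \eqref{e:self} give
\[
\|e_n\|^2\le\frac{2\gamma^2Lp_n}{N}\sum_{i\in I_n}G_{i,n}(z_n),
\]
and the inequality in \eqref{e:mom} follows. Moreover, $\E_n[e_n]=\gamma p_n\nabla G_n(z_n)$. By convexity of $G_n$,
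\[
2\E_n[\scal{e_n}{b_n}]=2\gamma p_n\scal{\nabla G_n(z_n)}{z_n-z_{n-1}}\ge p_n(\hat s_n-s_n).
\]
Firm nonexpansiveness of $J_{\gamma A}$ at the points $z_n-\gamma r_n$ and $z_{n-1}-\gamma r_{n-1}$ reads
\[
\|\Delta_{n+1}\|^2+\|b_n-e_n-\Delta_{n+1}\|^2\le\|b_n-e_n\|^2.
\]
Here $b_n-\Delta_{n+1}=\rho_{n+1}-\rho_n$. Expanding the right-hand side and applying $\E_n$ yields \eqref{e:key}.
\end{proof}

\begin{lemma}\label{l:path}
Suppose that $\chi<1$. For every $n\ge1$, $\overline w\in\PP$ and $w\in\KK$,
\begin{gather}
\|w_n-\overline w\|^2\le\|z_{n-1}-\overline w\|^2+s_n,\label{e:fej}\\
\gamma\res(w_n)\le\|\rho_n\|+\sqrt{s_n},\label{e:res}\\
2\gamma G_n(w_n)\le\|\rho_n\|^2+s_n/\delta,\label{e:Gw}\\
2\gamma\big(F(w_n)-F(w)+\scal{a_n}{w_n-w}\big)\le2\scal{\rho_n}{w_n-w}+\|\rho_n\|^2+s_n/\delta.\label{e:gap}
\end{gather}
\end{lemma}

\begin{proof}
Write $z=z_{n-1}$ and $r=r_{n-1}$, and let $\xi=r-\nabla F(\overline w)=-\nabla G_n(\overline w)$. By convexity of $G_n$ and \eqref{e:self},
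\[
\scal{\xi}{z-\overline w}\ge G_n(\overline w)-G_n(z)\ge\|\xi\|^2/(2L)-G_n(z).
\]
Since $\overline w=J_{\gamma A}(\overline w-\gamma\nabla F(\overline w))$, we have $\|w_n-\overline w\|^2\le\|z-\overline w-\gamma\xi\|^2$. Expanding and using $\gamma L\le1$ gives \eqref{e:fej}.

Next,
\[
\gamma(a_n+\nabla F(w_n))=(\Id-\gamma\nabla F)z-(\Id-\gamma\nabla F)w_n+\gamma\nabla G_n(z).
\]
The map $\Id-\gamma\nabla F$ is nonexpansive and $\gamma^2\|\nabla G_n(z)\|^2\le\chi s_n$, whence \eqref{e:res}. The descent lemma gives
\[
2\gamma G_n(w_n)\le s_n+2\sqrt{\chi s_n}\,\|\rho_n\|+\chi\|\rho_n\|^2,
\]
and the middle term is at most $\chi s_n/\delta+\delta\|\rho_n\|^2$. This proves \eqref{e:Gw}. Finally, $F(w)\ge h_n(w)$ implies $F(w_n)-F(w)\le G_n(w_n)+\scal{r}{w_n-w}$. Since $\gamma(r+a_n)=\rho_n$, we obtain \eqref{e:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mon}]
Here $\eta_n=1/4$. Fix $\overline w\in\PP$.

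\emph{Step 1: a supermartingale.} Let $n\ge0$, and write $\rho=\rho_{n+1}$ and $\Delta=\Delta_{n+1}$. Inequality \eqref{e:fej} says that $2\scal{\rho}{z_n-\overline w}\ge\|\rho\|^2-s_{n+1}$. Since $c_{n+1}=c_n-\rho/4$ and $c_n=z_n+nx_n/2$,
\begin{equation}\label{e:cA}
\|c_{n+1}-\overline w\|^2\le\|c_n-\overline w\|^2-\tfrac n4\scal{\rho}{x_n}-\tfrac3{16}\|\rho\|^2+\tfrac14s_{n+1}.
\end{equation}
By \eqref{e:rec}, $(n+3)b_{n+1}=n\Delta-\frac32\rho$. We square this identity, add $12$ times \eqref{e:cA}, and use $\scal{\rho}{x_n+\Delta}=\|x_n\|^2-\|\Delta\|^2$. The result is
\begin{multline}\label{e:det}
12\|c_{n+1}-\overline w\|^2+(n+3)^2\|b_{n+1}\|^2\\
\le12\|c_n-\overline w\|^2+(n^2+3n)\|\Delta\|^2-3n\|x_n\|^2+3s_{n+1}.
\end{multline}
For $n\ge1$, define
\[
\mathcal E_n=12\|c_n-\overline w\|^2+(n+2)^2\big(\|b_n\|^2+p_ns_n\big).
\]
Since $s_1=0$, the case $n=0$ of \eqref{e:det} gives $\mathcal E_1\le12\|w_0-\overline w\|^2$.

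Let $n\ge1$ and $\xi_n=(n+2)p_n$. If $p_n<1$, then $\xi_n\ge m\ge6/\delta$, so that
\[
(2n+5)p_n+3\le2\xi_n+4\le3\xi_n\le\delta\xi_n^2/2.
\]
If $p_n=1$, then $s_{n+1}=0$. In both cases,
\begin{equation}\label{e:weights}
\big((n+3)^2p_{n+1}+3\big)s_{n+1}\le(n+2)^2p_n(1+\delta p_n/2)s_{n+1}.
\end{equation}
Because $1-\chi p_n\ge(1-p_n)(1+\delta p_n)$, Lemma~\ref{l:key} implies
\[
\E_n\big[\|\Delta\|^2+p_n(1+\delta p_n)s_{n+1}\big]\le\|b_n\|^2+p_ns_n.
\]
We multiply this by $(n+2)^2$ and combine it with \eqref{e:det} and \eqref{e:weights}. Since $n^2+3n\le(n+2)^2-n$,
\begin{equation}\label{e:superA}
\E_n\Big[\mathcal E_{n+1}+n\|\Delta_{n+1}\|^2+3n\|x_n\|^2+\tfrac\delta2(n+2)^2p_n^2s_{n+1}\Big]\le\mathcal E_n.
\end{equation}

\emph{Step 2: proof of 3.} Take for $\overline w$ the solution closest to $w_0$. Then $\E[\mathcal E_n]\le12R^2$, and so
\begin{equation}\label{e:b1}
\|c_n-\overline w\|_2\le R,\qquad\|b_n\|_2\le\frac{\sqrt{12}R}n,\qquad\E[s_n]\le\frac{12R^2\min\{n,N\}}{n^2}.
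\end{equation}
Substituting $\rho_n=x_n-b_n$ in \eqref{e:rec} gives the convex combination
\begin{equation}\label{e:avg}
nx_n=\frac{2n}{2n+1}\,(n-1)x_{n-1}+\frac1{2n+1}\,(-3nb_n).
\end{equation}
By induction, $\|nx_n\|_2\le3\sqrt{12}R$. It follows that
\begin{equation}\label{e:b2}
\|\rho_n\|_2\le\frac{4\sqrt{12}R}n\le\frac{14R}n,\qquad\|w_n-\overline w\|_2\le R+\frac{n+2}2\|x_n\|_2\le17R.
\end{equation}
By \eqref{e:gap},
\begin{equation}\label{e:gap2}
2\gamma\gap_n(\varrho)\le2\|\rho_n\|\big(\|w_n-\overline w\|+2\varrho\big)+\|\rho_n\|^2+s_n/\delta.
\end{equation}
The expectation of the right-hand side is at most $(532+196+12/\delta)R\varrho/n$, which proves the first bound. The second follows from \eqref{e:res}, \eqref{e:b1} and \eqref{e:b2}. For the third, use $\gamma^2\res(w_k)^2\le2\|\rho_k\|^2+2s_k$, and note that \eqref{e:superA} and $p_k\ge1/N$ give $\sum_{k>n}\E[s_k]\le24N^2R^2/(\delta n^2)$.

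\emph{Step 3: proof of 1 and 2.} By \eqref{e:superA} and (F1), almost surely $\mathcal E_n$ converges and
\[
\sum_n\big(n\|\Delta_n\|^2+n\|x_n\|^2+n^2s_n\big)<+\infty.
\]
We argue on this event. The series $\sum_nn\|\rho_n\|^2$ and $\sum_nn\|b_n\|^2$ converge too. Inequality \eqref{e:cA} holds for every solution, with summable error terms. Hence $\|c_n-\overline w\|$ converges for every $\overline w\in\PP$.

Since $\mathcal E_n$ converges and $n^2s_n\to0$, the sequence $n^2\|b_n\|^2$ converges. Its limit is $0$, because $\sum_nn\|b_n\|^2<+\infty$. By \eqref{e:avg} and (F2), $nx_n\to0$. Therefore $n\rho_n\to0$ and $c_n-w_n\to0$, and item~2 follows from \eqref{e:res} and \eqref{e:gap2}.

The operator $A+\nabla F$ is maximally monotone, so its graph is sequentially closed in the weak$\times$strong topology \cite{BC}. As $\res(w_n)\to0$, every weak sequential cluster point of $(w_n)$ lies in $\PP$. Item~1 follows from (F3).
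\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:acc}]
Set $n_0=mN$, $p=1/N$, $\theta=\vartheta/N$, $\omega=1-\chi-\vartheta$, and
\[
M=\frac N{\vartheta+\omega/2}\ge1,\qquad\sigma=\frac{\omega/2}{\vartheta+\omega/2}.
\]
For $n\ge n_0$ we have $p_n=p$ and $\eta_{n+1}=\theta(n+1)/2$. Since $M/\sigma=2N/\omega$ and $m\ge24/\omega$,
\begin{equation}\label{e:par}
1-M\theta=\sigma,\qquad Mp\delta-1=\sigma,\qquad M\le\sigma n/12\quad(n\ge n_0).
\end{equation}
Fix $\overline w\in\PP=\operatorname{argmin}\Phi$, let $t_n=n(n+1)$, and define
\begin{align*}
\phi_n&=2\gamma(\Phi(w_n)-\min\Phi),\\
\psi_n&=2\gamma\big((f+h_n)(w_n)-\min\Phi\big)+\|\rho_n\|^2,\\
X_n&=\|b_n\|^2-\|x_n\|^2=\|\rho_n\|^2-2\scal{\rho_n}{x_n},\\
\mathcal Y_n&=\frac4\theta\|c_n-\overline w\|^2+t_n\big(\psi_n+Mps_n+(M-1)X_n\big).
\end{align*}
We have $\rho_n\in\gamma\partial(f+h_n)(w_n)$ and $f+h_n\le\Phi$. Together with \eqref{e:Gw}, this gives
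\begin{equation}\label{e:psi}
\phi_n-s_n/\delta\le\psi_n\le2\scal{\rho_n}{w_n-\overline w}+\|\rho_n\|^2.
\end{equation}
In Steps 1 to 4, $n\ge n_0$, and we write $\rho=\rho_{n+1}$ and $x=x_n$.

\emph{Step 1: the energy is nonnegative.} By \eqref{e:fej}, $2\scal{\rho_n}{w_n-\overline w}\ge-\|\rho_n\|^2-s_n$. Since $(n+2)x_n=2(c_n-w_n)$,
\[
(n+2)X_n\ge n\|\rho_n\|^2-4\scal{\rho_n}{c_n-\overline w}-2s_n\ge-\frac4n\|c_n-\overline w\|^2-2s_n.
\]
Hence $(M-1)t_nX_n\ge-4M\|c_n-\overline w\|^2-2Mns_n$. By \eqref{e:par} and \eqref{e:psi}, we have $\psi_n+Mps_n\ge\phi_n+\sigma s_n$ and $2Mn\le\sigma t_n$. Therefore
\begin{equation}\label{e:low}
\mathcal Y_n\ge\frac{4\sigma}\theta\|c_n-\overline w\|^2+t_n\phi_n.
\end{equation}

\emph{Step 2: descent of the model.} Put $\tilde\rho=\rho_n+e_n$. The subgradient inequality for $f+h_{n+1}$ at $w_{n+1}$ gives
\[
2\gamma\big((f+h_{n+1})(w_{n+1})-(f+h_{n+1})(w_n)\big)\le2\scal{\rho}{x-\rho}.
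\]
The function $\gamma(h_{n+1}-h_n)$ is affine with gradient $e_n$, and $w_n=z_{n-1}-\rho_n$. Consequently,
\[
\psi_{n+1}-\psi_n\le2\scal\rho x-\|\rho\|^2-\|\tilde\rho\|^2+\|e_n\|^2+2\gamma(h_{n+1}-h_n)(z_{n-1}).
\]
Since $h_{i,n+1}\le\ell_i$, the last term is at most $2\gamma N^{-1}\sum_{i\in I_n}G_{i,n}(z_{n-1})$, whose conditional mean is $ps_n$. By \eqref{e:mom},
\begin{equation}\label{e:d1}
\E_n[\psi_{n+1}]\le\psi_n+ps_n+\chi p^2\hat s_n+\E_n\big[2\scal\rho x-\|\rho\|^2-\|\tilde\rho\|^2\big].
\end{equation}
Let $X'=\|\Delta_{n+1}\|^2-\|x\|^2=\|\rho\|^2-2\scal\rho x$. Subtracting $\|x\|^2$ from \eqref{e:key} gives
\begin{equation}\label{e:d2}
\E_n\big[X'+\|\rho-\tilde\rho\|^2\big]\le X_n+ps_n-p(1-\chi p)\hat s_n.
\end{equation}
We add \eqref{e:d1}, $M-1$ times \eqref{e:d2}, and the identity $Mp\,\E_n[s_{n+1}]=Mp(1-p)\hat s_n$. The total coefficient of $\hat s_n$ on the right is $-p(Mp\delta-1)=-\sigma p$, and $\hat s_n\ge\E_n[s_{n+1}]$. Moreover,
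\[
\|\tilde\rho\|^2+(M-1)\|\rho-\tilde\rho\|^2\ge(1-1/M)\|\rho\|^2.
\]
We arrive at
\begin{multline}\label{e:d3}
\E_n\big[\psi_{n+1}+(M+\sigma)ps_{n+1}+(M-1)X'\big]\\
\le\psi_n+Mps_n+(M-1)X_n+\E_n\big[2\scal\rho x-(2-1/M)\|\rho\|^2\big].
\end{multline}

\emph{Step 3: the quadratic weights.} We have $c_{n+1}=c_n-\theta(n+1)\rho/2$ and $c_n=w_{n+1}+\rho+nx/2$. Using the upper bound in \eqref{e:psi} at time $n+1$, and $\theta(n+1)^2-2(n+1)\le\theta t_n$, we get
\begin{equation}\label{e:cB}
\frac4\theta\|c_{n+1}-\overline w\|^2+2(n+1)\psi_{n+1}\le\frac4\theta\|c_n-\overline w\|^2-2t_n\scal\rho x+\theta t_n\|\rho\|^2.
\end{equation}
By \eqref{e:rec}, $(n+3)x_{n+1}=nx+(2-\theta(n+1))\rho$. Hence
\begin{align}
t_{n+1}X_{n+1}&=\frac{t_{n+1}}{n+3}\Big(\big(n-1+2\theta(n+1)\big)\|\rho\|^2-2n\scal\rho x\Big)\notag\\
&\le t_nX'+2\theta t_n\|\rho\|^2+2n\|\rho\|\|x\|.\label{e:X}
\end{align}
Here we used $(n+2)(n-1+2\theta(n+1))\le n(n+3)(1+2\theta)$ and $nt_{n+1}/(n+3)=t_n-t_n/(n+3)$.

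We now add $t_n$ times \eqref{e:d3} to the conditional expectations of \eqref{e:cB} and of $M-1$ times \eqref{e:X}. The terms in $\scal\rho x$ and $X'$ cancel, and $t_n+2(n+1)=t_{n+1}$. By \eqref{e:par}, $Mt_{n+1}\le(M+\sigma/2)t_n$. The coefficient of $-t_n\|\rho\|^2$ on the right is
\[
2-\frac1M-\theta-2\theta(M-1)=\Big(2-\frac1M\Big)(1-M\theta)\ge\sigma.
\]
Since $2Mn\|\rho\|\|x\|\le\frac\sigma2n^2\|\rho\|^2+\frac{2M^2}\sigma\|x\|^2$, we conclude that
\begin{equation}\label{e:Y}
\E_n\Big[\mathcal Y_{n+1}+\frac\sigma2n^2\big(\|\rho\|^2+ps_{n+1}\big)\Big]\le\mathcal Y_n+\frac{2M^2}\sigma\|x\|^2.
\end{equation}

\emph{Step 4: the remainder.} Let $\Lambda=16M^2/\sigma$. Since $(n+2)x=2(c_n-w_n)$, the last term in \eqref{e:Y} is at most $\Lambda n^{-2}(\|c_n-\overline w\|^2+\|w_n-\overline w\|^2)$. Moreover,
\begin{equation}\label{e:wavg}
w_{n+1}=\frac n{n+2}\,w_n+\frac2{n+2}\Big(c_n-\frac{n+2}2\rho_{n+1}\Big).
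\end{equation}
By convexity of the squared norm, and since $n\ge2$,
\[
\frac{\|w_{n+1}-\overline w\|^2}{n+1}\le\Big(\frac1n-\frac1{n^2}\Big)\|w_n-\overline w\|^2+\frac4{n^2}\|c_n-\overline w\|^2+2\|\rho\|^2.
\]
Set $\mathcal Z_n=\mathcal Z_n(\overline w)=\mathcal Y_n+\Lambda\|w_n-\overline w\|^2/n$. By \eqref{e:par}, $2\Lambda\le\sigma n^2/4$. Therefore \eqref{e:Y} and \eqref{e:low} yield
\begin{equation}\label{e:Z}
\E_n\Big[\mathcal Z_{n+1}+\frac\sigma4n^2\big(\|\rho\|^2+ps_{n+1}\big)\Big]
\le\mathcal Z_n+\frac{5\Lambda}{n^2}\|c_n-\overline w\|^2
\le\Big(1+\frac{80\vartheta N}{\omega^2n^2}\Big)\mathcal Z_n.
\end{equation}

\emph{Step 5: proof of 1 and 2.} Below, $C$ denotes constants depending only on $(\chi,\vartheta,m)$. Take for $\overline w$ the minimizer closest to $w_0$. Up to time $n_0$, the algorithm is that of Theorem~\ref{t:mon}, and $m\ge6/\delta$. Since $\Phi(w_n)-\min\Phi\le\gap_n(R)$, that theorem proves item~1 for $n\le n_0$, where $1/n\le mN/n^2$.

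At $n=n_0$ we have $t_n(Mps_n+(M-1)X_n)\le M\mathcal E_n$. Also, $\E[\psi_n]\le CR^2/n$ by \eqref{e:psi} and \eqref{e:b2}. The numbers $1/\theta$, $M$, $n_0$ and $\Lambda/n_0$ are all at most $CN$. With \eqref{e:b1} and \eqref{e:b2}, this gives $\E[\mathcal Z_{n_0}]\le CNR^2$.

Since $\sum_{n\ge n_0}N/n^2\le2/m$, (F1) applied to \eqref{e:Z} shows that $\E[\mathcal Z_n]\le CNR^2$ for all $n\ge n_0$. By \eqref{e:low}, item~1 follows. It also shows that, almost surely, $\mathcal Z_n$ converges and
\begin{equation}\label{e:sum}
\sum_nn^2\big(\|\rho_n\|^2+s_n\big)<+\infty.
\end{equation}
Item~2 follows from \eqref{e:low} and \eqref{e:res}.

\emph{Step 6: proof of 3.} Let $\PP_0$ be a countable dense subset of $\PP$. We argue on the almost sure event where \eqref{e:sum} holds and $\mathcal Z_n(\overline w)$ converges for every $\overline w\in\PP_0$. By \eqref{e:low}, $(c_n)$ is bounded and $\Phi(w_n)\to\min\Phi$. Since $n\rho_n\to0$, \eqref{e:wavg} shows that $(w_n)$ is bounded. Its weak sequential cluster points lie in $\PP$, because $\Phi$ is weakly lower semicontinuous.

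For $\overline w,\overline w'\in\PP_0$,
\[
\mathcal Z_n(\overline w)-\mathcal Z_n(\overline w')=\frac4\theta\big(\|c_n-\overline w\|^2-\|c_n-\overline w'\|^2\big)+o(1).
\]
Hence $\scal{c_n}{\overline w-\overline w'}$ converges. As $(c_n)$ is bounded, this extends to all $\overline w,\overline w'\in\PP$. By \eqref{e:wavg} and (F2), $\scal{w_n}{\overline w-\overline w'}$ converges as well. If $\overline w$ and $\overline w'$ are two weak sequential cluster points, passing to the limit along the two subsequences gives $\|\overline w-\overline w'\|^2=0$. Thus $(w_n)$ converges weakly.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:pd1} and~\ref{t:pd2}]
Let $\KK=\HH\times\GG$ and $\gamma=1$, let $A$ be as in \eqref{e:kkt}, and let $\pi\colon(w,v)\mapsto w$. In both cases $U^{-1}$ is strongly positive, because $\nu<1$. The backward step of Algorithm~\ref{algo}, applied to the losses $\ell_i\circ\pi$, is
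\[
U^{-1}(u_n-w_{n+1},\,d_n-v_{n+1})\in A(w_{n+1},v_{n+1})+(r_n,0).
\]
For the first preconditioner, its components are
\begin{align*}
V^{-1}(u_n-w_{n+1})-r_n-D^*d_n&\in\partial f(w_{n+1}),\\
W^{-1}(d_n-v_{n+1})+D(2w_{n+1}-u_n)&\in\partial g^*(v_{n+1}),
\end{align*}
which is \eqref{e:pd1}. For the second preconditioner, the first component is $w_{n+1}=u_n-V(r_n+D^*v_{n+1})$. Substituting it in the other component gives
\[
W^{-1}(d_n-v_{n+1})+D\big(u_n-V(r_n+D^*d_n)\big)\in\partial g^*(v_{n+1}),
\]
which is \eqref{e:pd2}.

The gradient of $\ell_i\circ\pi$ is $\pi^*\circ\nabla\ell_i\circ\pi$, so \eqref{e:L} holds whenever $L\ge\|\pi U\pi^*\|/\beta$. In the first case $\pi U\pi^*=(V^{-1}-D^*WD)^{-1}\preceq V/(1-\nu^2)$, and in the second $\pi U\pi^*=V$. The stated values of $L$ are therefore admissible, and they are smaller than $1$.

Finally, for $a\in A(w_n,v_n)$ and $(w,v)\in\dom f\times\dom g^*$, the subgradient inequalities for $f$ and $g^*$ give
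\[
\mathcal L(w_n,v)-\mathcal L(w,v_n)\le F(w_n)-F(w)+\scal{a}{(w_n-w,v_n-v)}.
\]
The supremum of the left-hand side over $\mathcal B$ is nonnegative, since $\mathcal B$ contains a saddle point. All the assertions now follow from Theorem~\ref{t:mon}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Set $p=1/N$, $\theta=\vartheta p$, $a=\gamma Lp\in\left]0,1\right[$, $k=\theta a$, and $\tilde a=a+k/2$. The algorithm satisfies
\[
x_j=\alpha_jx_{j-1}+(\kappa_j-\alpha_j)\rho_j,\qquad z_j=z_{j-1}+x_j-\rho_j.
\]
Suppose that $1\in I_n$, and that the index $1$ is next drawn at time $n+T$. Then $\rho_{n+1}=\dots=\rho_{n+T}=az_n$. Thus $(z_{n+T},x_{n+T})=S_{n,T}(z_n,x_n)$ for a deterministic matrix $S_{n,T}$. For fixed $T$, as $n\to\infty$, this matrix converges to $S_T\colon(z,x)\mapsto(z',x')$, where
\[
x'=x-kTz,\qquad z'=z+P(T),\qquad P(t)=(x-\tilde az)t-kzt^2/2.
\]
Consider the positive definite form $Q(z,x)=kz^2+(x-\tilde az)^2$. We have $x'-\tilde az'=P'(T)-\tilde aP(T)$ and $P'(T)^2=(x-\tilde az)^2-2kzP(T)$. Therefore
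\begin{equation}\label{e:Q}
Q(z',x')-Q(z,x)=(k+\tilde a^2)P(T)^2-\tilde a\,(P^2)'(T).
\end{equation}

For $n\ge mN$, the waiting time $T$ is geometric with parameter $p$ and independent of the past. As $N\to\infty$, the moments of $pT$ converge to those of a standard exponential variable. On the two-dimensional space of polynomials $\Pi$ of degree at most $2$ with $\Pi(0)=0$, the quadratic forms $\E[\Pi(pT)^2]$ and $\E[(\Pi^2)'(pT)]$ thus converge to the same positive definite form, namely
\[
\int_0^\infty\Pi(t)^2e^{-t}\,dt=\int_0^\infty(\Pi^2)'(t)e^{-t}\,dt.
\]
Writing $P(t)=\Pi(pt)$, we get $\E[(P^2)'(T)]\le(1+\varepsilon/2)\,p\,\E[P(T)^2]$ for all $(z,x)$, once $N$ exceeds a threshold depending only on $\varepsilon$. On the other hand, replacing $\vartheta$ by $\min\{\vartheta,1+\varepsilon\}$ in the middle expression below,
\[
\frac{k+\tilde a^2}{\tilde ap}\ge\frac\vartheta{1+\vartheta/(2N)}+\gamma L\ge\frac{1+\varepsilon}{1+(1+\varepsilon)/(2N)}>1+\frac\varepsilon2
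\]
for large $N$. These two requirements fix $N_0$. Since $P\ne0$ whenever $(z,x)\ne0$, \eqref{e:Q} shows that the form $\E[Q\circ S_T]-Q$ is positive definite.

Positive definiteness is an open condition. By truncating $T$ and then using $S_{n,T}\to S_T$, we find $\lambda\in\left]0,1\right[$ and $n_1\ge mN$ such that
\begin{equation}\label{e:grow}
(\forall n\ge n_1)\quad\E[\lambda^TQ\circ S_{n,T}]\ge Q.
\end{equation}

Let $\Omega_0$ be the event that $1\in I_j$ for all $j\le n_1$. It has positive probability, and on it $w_{j+1}=(1-a)z_j$ for $j\le n_1$. If $z_j=w_j=0$ for some $2\le j\le n_1$, then $z_{j-1}=0$, and the inertial step forces $w_{j-1}=0$. This would lead to $w_1=0$, whereas $w_1=1-a$. Hence $Q(z_{n_1},x_{n_1})>0$ on $\Omega_0$.

On $\Omega_0$, let $n_1=\tau_0<\tau_1<\cdots$ be the successive times, from $n_1$ on, at which the index $1$ is drawn. By \eqref{e:grow}, the numbers $\E[1_{\Omega_0}\lambda^{\tau_j}Q(z_{\tau_j},x_{\tau_j})]$ are positive and nondecreasing in $j$. Summing over $j$ gives
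\begin{equation}\label{e:div}
\sum_n\lambda^n\E[Q(z_n,x_n)]=+\infty.
\end{equation}
Suppose that $\limsup_n\|w_n\|_2^{1/n}\le1$. Since
\[
z_n=\kappa_nz_{n-1}+(1+\alpha_n-\kappa_n)w_n-\alpha_nw_{n-1}
\]
and $\kappa_n\to1-\theta\in\left[0,1\right[$, the same bound holds for $z_n$, and hence for $x_n$. This contradicts \eqref{e:div}. As $F(w)-\min F=Lw^2/(2N)$, the proof is complete.
\end{proof}

\end{document}
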